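# RATE ATTENTION AS A COMMUNICATION CHANNEL: OPTIMAL DEPTH OF STOCHASTIC JUMP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many stochastic blocks a stochastic jump transformer needs when only its rates may read the context. On a $d$-dimensional compact convex state space, such networks were recently shown to approximate every continuous conditional law to accuracy $\varepsilon$ with order $\varepsilon^{-d}\log(1/\varepsilon)$ blocks. The accompanying lower bound excluded only a single block. We prove that the optimal number is $d\log_2(1/\varepsilon)+O(1)$. Under exchange symmetry, where two colliding particles share one gate, it is $(d/C_*+o(1))\log_2(1/\varepsilon)$. The universal constant $C_*$ has a single-letter mutual-information formula and lies strictly between $2/5$ and $1/2$. The upper bounds use binary marks, attention of fixed embedding dimension, and jump maps that do not depend on the target. The lower bounds allow arbitrary marks and Borel coefficients. One fixed deterministic target attains both leading constants, and logarithmic depth is necessary even for a fixed Lipschitz target.

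## 1 INTRODUCTION

We find the asymptotically optimal depth in the universality theorem for stochastic jump transformers. In this architecture, due to Anonymous (2026), a particle is offered an interaction with a random partner. Attention sets the probability that the interaction is accepted, and a jump map sets its outcome. The variant closest to a collision model keeps the context out of the jump map, so that attention decides only whether an event happens.

Theorem A of Anonymous (2026) identifies the uniform closure of these networks as the class of continuous conditional laws. One block suffices if the jump map reads the context. If only the rates read it, their construction uses

$$2+(m-1)\left\lceil\log_2\frac{4m\operatorname{diam}(E)}{\varepsilon}\right\rceil \tag{1}$$

blocks, where $m$ is the size of an $\varepsilon/4$-net of the state space $E$. This is of order $\varepsilon^{-d}\log(1/\varepsilon)$. Their Proposition B.4 rules out one block, and they note that they have no lower bound depending on the accuracy. The true depth could therefore have been anything from two to (1).

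**Related work.** Furuya et al. (2025) prove that transformers approximate continuous deterministic in-context maps. Lavenant & Savaré (2026) and Furuya et al. (2026) study which maps between measures can be represented or approximated by deterministic pushforwards. De Bie et al. (2019) and Kratsios (2023) give universal models with probability-valued outputs. In all these models the input can affect the output directly, without passing through accept/reject decisions. On finite state spaces, Merkh & Montúfar (2019) bound the size of universal stochastic feedforward networks, and Wolpert et al. (2019) count the hidden states and steps that a master equation needs to implement a function. For the present architecture we know of no bounds beyond those of Anonymous (2026).

Our proofs borrow several ideas. Storing a finite label in small disjoint copies of $E$ comes from Anonymous (2026, Lemma B.6). Removing a hidden variable by conditional expectation is a discrete form of the mimicking argument of Gyöngy (1986). We use random coding (Shannon, 1948; Csiszár & Körner, 2011) and a confirmation step in the spirit of Yamamoto & Itoh (1979). The lower bounds combine the entropy argument for random access codes (Nayak, 1999) with the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

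**Results.** Theorem A replaces (1) by $2+\lceil\log_2m\rceil$ and proves a lower bound that matches up to an additive constant. The construction behind (1) has the additional property of exchange symmetry. Theorem B keeps this property, still with logarithmic depth, and identifies the exact leading constant. Theorem C gives lower bounds for single targets, including Lipschitz ones.

### 1.1 Rate-only blocks: the context acts through one gate

Throughout, $E\subset\mathbb R^d$ is compact and convex with nonempty interior, $d\ge1$, and $D=\operatorname{diam}E$. Any compact convex set with more than one point has this form in its affine hull. We write $\Pi_E$ for the nearest-point projection. The symbol $\log$, entropy $H$, and mutual information $I$ are in base two.

A *block* consists of a mark law $\nu$ on a standard Borel space $\Xi$ and two Borel maps,

$$a:\mathcal P(E)\times E^2\times\Xi\to[0,1],\qquad \phi:E^2\times\Xi\to E.$$

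These are its acceptance probability and its jump map. This is the law-level block of Anonymous (2026, Theorem A(iv)), with rate $a/h$ at step size $h$ and no deterministic update.

The block is *exchange symmetric* if there is a $\nu$-preserving Borel involution $\iota$ with

$$a(\mu,z,z',\xi)=a(\mu,z',z,\iota\xi). \tag{2}$$

One gate can then update both members of a pair, through the pair map $(\phi(z,z',\xi),\phi(z',z,\iota\xi))$. This is the condition under which Anonymous (2026) implements a block on a random matching of particles.

### 1.2 Composed blocks: the conditional law

Fix $L$ blocks, a context $\mu_0=\mu$, and an input $Z_0=z$. Block $j$ draws a partner $Z'_{j-1}\sim\mu_{j-1}$ and a mark $\xi_j\sim\nu_j$, independently of each other and of the past. It then sets

$$A_j\sim\operatorname{Bernoulli}\big(a_j(\mu_{j-1},Z_{j-1},Z'_{j-1},\xi_j)\big),\qquad Z_j=\begin{cases}\phi_j(Z_{j-1},Z'_{j-1},\xi_j),&A_j=1,\\ Z_{j-1},&A_j=0.\end{cases} \tag{3}$$

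The kernel after $j$ blocks is $K_j(\mu,z)=\operatorname{Law}(Z_j)$, and the next context is $\mu_j=\int K_j(\mu,z)\,\mu(dz)$.

Give $\mathsf X=\mathcal P(E)\times E$ the metric $\mathsf d((\mu,z),(\mu',z'))=W_1(\mu,\mu')+|z-z'|$. The error between two kernels is

$$\Delta(K,\widetilde K)=\sup_{(\mu,z)\in\mathsf X}W_1\big(K(\mu,z),\widetilde K(\mu,z)\big).$$

For continuous kernels this is the distance $d_{\rm anc}$ of Anonymous (2026). A map $G:\mathsf X\to E$ defines the deterministic kernel $\delta_G$.

We call a network *neural* if its marks are uniform on $\{-1,+1\}$, its jump maps are ReLU networks followed by $\Pi_E$, and its acceptance probabilities are clipped attention modules, possibly averaged over the two orders of the pair. The embedding dimension, query–key dimension, and head count must be bounded in terms of $d$ alone.

## 2 HOW MANY BLOCKS DOES RATE ATTENTION NEED?

Let $L^*(\varepsilon)$ be the least $L$ such that every continuous kernel $K:\mathsf X\to\mathcal P(E)$ is within $\varepsilon$ of some network with $L$ blocks. Extra blocks never hurt, since a block may reject every proposal.

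**Theorem A** (Optimal depth of rate-only universality).

*(i) Suppose $E$ is covered by $m$ balls of radius less than $\varepsilon$ with centers in $E$. Every continuous kernel is within $\varepsilon$ of a neural network with $2+\lceil\log m\rceil$ blocks. The jump maps do not depend on the kernel.*

*(ii) There is $c=c(E)>0$ such that, for each $L\ge1$, some continuous $G:\mathsf X\to E$ satisfies*

$$\Delta(K_L,\delta_G)\ge c\,2^{-L/d}$$

*for every network with $L$ blocks.*

*Consequently, as $\varepsilon\downarrow0$,*

$$L^*(\varepsilon)=d\log(1/\varepsilon)+O(1),$$

*and the same formula holds if only neural networks are allowed.*

**Interpretation.** No fixed depth is universal, whatever marks and coefficient functions are used. In the worst case a block contributes one bit of the output, and this rate can be attained by training the rates alone.

**How the approximation is realized.** The first block shrinks the state into a small copy of $E$. Each later gate samples one binary digit of the index of a net point, conditionally on the earlier digits. The last block moves the particle to that point (Appendix B).

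**Why counting gates is not enough.** A particle also reads its partners, and each partner has read earlier partners. Its output can therefore depend on $2^L-1$ gates. The hard target hides many independent answers in the context and lets the input state select one. Partners are drawn without regard to that selection, so they carry little information about the selected answer (Appendix D).

## 3 SHARED GATES: THE CAPACITY OF A SYMMETRIC COLLISION

Under (2), one gate has to serve two particles. Moreover, a rejected particle does not move, so it keeps no record of the partner it was offered. The following constant measures both effects.

A *pair experiment* consists of independent, identically distributed variables $X=(U,T)$ and $X'=(U',T')$ with values in a finite set, together with a gate

$$A\sim\operatorname{Bernoulli}(g(X,X')),\qquad g(x,x')=g(x',x).$$

Here $T$ is what a particle already knows and $U$ is what it is to learn. The first particle observes $V=T'$ if $A=1$, and a blank symbol $V=*$ if $A=0$. Define

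$$C_*=\sup I(U;V\mid T), \tag{4}$$

where the supremum is over all pair experiments. Let $L^*_{\rm sym}(\varepsilon)$ be defined like $L^*(\varepsilon)$, with every block exchange symmetric.

**Theorem B** (Optimal depth under exchange symmetry).

*(i) Every continuous kernel is within $\varepsilon$ of an exchange-symmetric neural network with $(d/C_*+o(1))\log(1/\varepsilon)$ blocks. The number of blocks and the jump maps depend only on $E$ and $\varepsilon$.*

*(ii) There is $c=c(E)>0$ such that, for each $L\ge1$, some continuous $G:\mathsf X\to E$ satisfies*

$$\Delta(K_L,\delta_G)\ge c\,2^{-C_*L/d}$$

*for every exchange-symmetric network with $L$ blocks.*

*(iii) The constant satisfies $2/5<C_*<1/2$.*

*Consequently,*

$$\lim_{\varepsilon\downarrow0}\frac{L^*_{\rm sym}(\varepsilon)}{\log(1/\varepsilon)}=\frac d{C_*},$$

*and the same limit holds if only neural networks are allowed.*

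Thus exchange symmetry multiplies the optimal depth by an asymptotic factor strictly between $2$ and $5/2$. The factor is the same for every state space and every dimension.

**How the approximation is realized.** Each particle is sent a codeword, and its partners act as memoryless noise. A code near capacity is not reliable enough by itself, because a decoding error may cost a distance of order $D$. We therefore flag the rare particles that decode incorrectly and give them priority at later gates. Two flagged particles seldom meet, which makes the final failure probability superexponentially small (Appendix C).

**The converse.** Two partners are independent given the context, but the context is what they are learning about, so they are correlated once it is randomized. Conditioning on a bounded number of auxiliary trajectories removes almost all of this correlation and reveals little about the desired output. Each block is then close to a pair experiment (Appendix D.2).

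## 4 FIXED TARGETS AND LIPSCHITZ IN-CONTEXT MAPS

The targets in Theorems A and B vary with $L$. They can be merged into one, and they can be made regular at a cost in the leading constant.

**Theorem C** (Single hard targets). *There is $c=c(E)>0$ with the following properties.*

*(i) One continuous $G:\mathsf X\to E$ satisfies $\Delta(K_L,\delta_G)\ge cL^{-1}2^{-L/d}$ for every $L\ge1$ and every network with $L$ blocks. For exchange-symmetric networks, the same $G$ satisfies $\Delta(K_L,\delta_G)\ge cL^{-1}2^{-C_*L/d}$.*

*(ii) For each $\alpha\in(0,1]$, one $\alpha$-Hölder map $G:\mathsf X\to E$ satisfies $\Delta(K_L,\delta_G)\ge cL^{-3}2^{-(1+\alpha)L/d}$ for every $L\ge1$ and every network with $L$ blocks.*

In particular, there is a Lipschitz deterministic in-context map for which the least depth giving accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$, with or without exchange symmetry.

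## 5 PERSPECTIVE: DEPTH AS A COUNT OF BITS

When the context acts only through rates, the worst-case depth is the number of bits in the output divided by the capacity of one gate. As in (1), the count concerns stochastic blocks. We do not bound the size of the coefficient networks, which is very large in our construction, and we impose no conservation law on the jumps.

Two questions remain open. We have no closed form for $C_*$. For $\alpha$-Hölder targets, Theorems A and C place the leading constant between $d/(1+\alpha)$ and $d$ but do not determine it.

## REPRODUCIBILITY STATEMENT

All proofs are in Appendices A–E. Apart from textbook facts from probability and information theory, they use one external theorem, stated in Appendix A. There are no experiments.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been checked by a referee or a proof assistant.

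## A NEURAL RATES WITH FIXED EMBEDDING DIMENSION

We use Theorem 1 of Furuya et al. (2025): *if $\Omega\subset\mathbb R^n$ is compact, every continuous map $\mathcal P(\Omega)\times\Omega\to\mathbb R^{n'}$ is a uniform limit of transformer in-context maps with embedding dimension at most $n+3n'$, at most $n'$ heads, and query–key dimension one.*

**Lemma A.1** (Replacing continuous rates by attention). *Consider a network with uniform marks in $\{-1,+1\}$, projected ReLU jump maps, and continuous acceptance probabilities that ignore the mark. Its kernel is a limit in $\Delta$ of kernels of neural networks with the same depth and jump maps. Exchange symmetry can be preserved.*

*Proof.* Apply the cited theorem on $\Omega=E^2$ to the map $(\rho,(z,z'))\mapsto a_j(\rho_1,z,z')$, where $\rho_1$ is the first marginal of $\rho$. Feed each context token $x$ to the transformer as $(x,x)$. Clip the output to $[0,1]$ and, in the symmetric case, average over the two orders of the pair. Neither operation increases the uniform error. This gives neural $\widehat a_j$ arbitrarily close to $a_j$.

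The kernel of each original block is continuous on the compact space $\mathsf X$. Let $\omega$ be a common concave nondecreasing modulus of continuity for these kernels. Changing $a_j$ to $\widehat a_j$ changes the kernel of that block by at most $D\|\widehat a_j-a_j\|_\infty$.

Put $e_j=\Delta(\widehat K_j,K_j)$. After $j$ blocks the two contexts also differ by at most $e_j$. Coupling the two particles optimally and applying Jensen's inequality gives

$$e_j\le D\|\widehat a_j-a_j\|_\infty+\omega(2e_{j-1}),\qquad e_0=0.$$

Hence $e_L\to0$ as the coefficient errors tend to zero. □

## B MESSAGE PROTOCOLS AND THEIR REALIZATION

Both upper bounds reduce to a finite problem. Each particle has a message that the gates can see, and it must recover the message from what has happened to it.

Define finite sets of *histories* by

$$\mathcal S_0=\{\varnothing\},\qquad \mathcal S_j=\mathcal S_{j-1}\sqcup\big(\{j\}\times\mathcal S_{j-1}^2\times\{-1,+1\}\big).$$

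A *protocol* of length $\ell$ on a finite message set $\mathcal M$ consists of gate rules $g_j:(\mathcal M\times\mathcal S_{j-1})^2\to[0,1]$ for $1\le j\le\ell$, and a decoder $\operatorname{dec}:\mathcal S_\ell\to\mathcal M$. It is *symmetric* if $g_j(y,s,y',s')=g_j(y',s',y,s)$ for every $j$.

Let the messages in the population have law $\pi$. At step $j$, a particle with message $y$ and history $s$ meets an independent member $(y',s')$ of the population and draws a uniform sign $\sigma$. With probability $g_j(y,s,y',s')$ its history becomes $(j,s,s',\sigma)$. Otherwise it stays $s$. A history thus shows which steps were accepted, and it shows the sign and the partner's history at each of those steps.

Formally, the law $Q_j^\pi(\cdot\mid y)$ of the history starts at $\delta_\varnothing$ and satisfies, for $s,s'\in\mathcal S_{j-1}$,

$$\begin{aligned}Q_j^\pi(s\mid y)&=Q_{j-1}^\pi(s\mid y)\sum_{y',s''}\pi(y')Q_{j-1}^\pi(s''\mid y')\,[1-g_j(y,s,y',s'')],\\ Q_j^\pi((j,s,s',\sigma)\mid y)&=\tfrac12Q_{j-1}^\pi(s\mid y)\sum_{y'}\pi(y')Q_{j-1}^\pi(s'\mid y')\,g_j(y,s,y',s').\end{aligned} \tag{5}$$

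The *failure probability* is $\beta=\sup_{\pi,y}Q_\ell^\pi(\operatorname{dec}\ne y\mid y)$.

**Lemma B.1** (From a protocol to a network). *Suppose a protocol has length $\ell$ and failure probability $\beta$. Let $(x_y)_{y\in\mathcal M}$ be points of $E$ such that every point of $E$ is within $\rho$ of one of them. If $\varepsilon>\rho+D\beta$, every continuous kernel $K$ is within $\varepsilon$ of a neural network with $\ell+2$ blocks. The jump maps do not depend on $K$, and the network is exchange symmetric if the protocol is symmetric.*

*Proof. Step 1: choose random messages.* Fix $\eta\in(0,1)$. Take a continuous partition of unity $(\chi_y)$ subordinate to the open balls of radius $\rho+\eta$ about the $x_y$, and put

$$p_y(\mu,z)=(1-\eta)\int\chi_y\,dK(\mu,z)+\frac{\eta}{|\mathcal M|},\qquad \pi_\mu(y)=\int p_y(\mu,z)\,\mu(dz).$$

These functions are continuous and strictly positive. The mixture $\sum_yp_y(\mu,z)\delta_{x_y}$ is within $\rho+\eta+\eta D$ of $K(\mu,z)$.

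Run the protocol with population law $\pi_\mu$, giving the particle a message drawn from $p(\mu,z)$. Its history has law

$$w_j(s\mid\mu,z)=\sum_yp_y(\mu,z)Q_j^{\pi_\mu}(s\mid y).$$

Decoding fails with probability at most $\beta$, so

$$W_1\Big(\sum_sw_\ell(s\mid\mu,z)\delta_{x_{\operatorname{dec}(s)}},\,K(\mu,z)\Big)\le\rho+D\beta+\eta(1+D). \tag{6}$$

Choose $\eta$ so that the right side is less than $\varepsilon$.

*Step 2: remove the messages.* By (5), each $Q_j^\pi(s\mid y)$ is a polynomial in $\pi$ with nonnegative coefficients. Since $p$ and $\pi_\mu$ are strictly positive, $w_j(s\mid\cdot)$ is either positive on all of $\mathsf X$ or identically zero. In the first case define the posterior

$$\mathsf p_j(y\mid\mu,z,s)=\frac{p_y(\mu,z)Q_j^{\pi_\mu}(s\mid y)}{w_j(s\mid\mu,z)}.$$

In the second case let it be uniform. Either way it is continuous in $(\mu,z)$. Set

$$\bar g_j(\mu,z,s,z',s')=\sum_{y,y'}\mathsf p_{j-1}(y\mid\mu,z,s)\,\mathsf p_{j-1}(y'\mid\mu,z',s')\,g_j(y,s,y',s').$$

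This function is continuous, takes values in $[0,1]$, and inherits symmetry from $g_j$.

Now let each particle carry only its input $z$ and its history. Let the inputs in the population have law $\mu$, and accept step $j$ with probability $\bar g_j$. We claim that the history still has law $w_j(\cdot\mid\mu,z)$.

Suppose this holds at step $j-1$ for every $z$. The probability of having history $s$, meeting history $s'$, and accepting is then

$$\begin{aligned}&\int w_{j-1}(s\mid\mu,z)\,w_{j-1}(s'\mid\mu,z')\,\bar g_j(\mu,z,s,z',s')\,\mu(dz')\\ &\qquad=\sum_{y,y'}p_y(\mu,z)Q_{j-1}^{\pi_\mu}(s\mid y)\,\pi_\mu(y')Q_{j-1}^{\pi_\mu}(s'\mid y')\,g_j(y,s,y',s').\end{aligned}$$

The same identity holds with $1-\bar g_j$ and $1-g_j$. Comparison with (5) proves the claim.

*Step 3: store the history inside $E$.* Choose disjoint closed axis-parallel cubes in $E$ with centers $\zeta_s$, $s\in\mathcal S_\ell$. For small $\kappa>0$, the map $e_s(z)=\zeta_s+\kappa z$ sends $E$ into the concentric cube of half the side. Let $\psi_s$ be a ReLU network with values in $[0,1]$ that equals one on the smaller cube and zero outside the larger one. The continuous map

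$$\mathcal R(x)=\Pi_E\sum_s\psi_s(x)\frac{x-\zeta_s}{\kappa}$$

satisfies $\mathcal R(e_s(z))=z$ for all $s$ and all $z\in E$.

The first block always accepts and applies $e_\varnothing$. For step $j$ of the protocol, use

$$\begin{aligned}a(\lambda,x,x')&=\sum_{s,s'}\psi_s(x)\psi_{s'}(x')\,\bar g_j(\mathcal R_\#\lambda,\mathcal Rx,s,\mathcal Rx',s'),\\ \phi(x,x',\sigma)&=\Pi_E\Big(x+\sum_{s,s',\tau}\min\Big\{\psi_s(x),\psi_{s'}(x'),\frac{1+\tau\sigma}2\Big\}\big(\zeta_{(j,s,s',\tau)}-\zeta_s\big)\Big).\end{aligned}$$

Here $\lambda$ is the current context, and the sums run over $s,s'\in\mathcal S_{j-1}$ and $\tau=\pm1$. The last block always accepts and applies $x\mapsto\Pi_E\sum_s\psi_s(x)x_{\operatorname{dec}(s)}$.

We have $\phi(e_s(z),e_{s'}(z'),\sigma)=e_{(j,s,s',\sigma)}(z)$. Every intermediate state is therefore $e_s(z)$, where $z$ is the input and $s$ the history, and every intermediate context satisfies $\mathcal R_\#\lambda=\mu$. So the network runs the process of Step 2, and its output satisfies (6).

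The jump maps are projected ReLU networks that do not involve $K$. The acceptance probabilities are continuous. For a symmetric protocol they satisfy (2), with $\iota\sigma=-\sigma$. Lemma A.1 completes the proof. □

*Proof of Theorem A(i).* Put $\ell=\lceil\log m\rceil$ and index the centers, with repetitions, by $\mathcal M=\{0,1\}^\ell$. Take $g_j(y,s,y',s')=y_j$. The set of accepted steps determines $y$, so $\beta=0$. Apply Lemma B.1. □

## C A SYMMETRIC PROTOCOL THAT ATTAINS THE CAPACITY

We use the bounds $0<C_*\le1/2$, which are proved independently in Appendix E. Fix $0<R<C_*$ and a pair experiment with $I(U;V\mid T)>R$. Let $P$ be the law of $X$ on $\mathcal U\times\mathcal T$, and let $g$ be the gate rule. Mutual information is continuous in $P$, so we may assume that $P$ has dyadic rational values. Write $P(v\mid u,t)$ and $P(v\mid t)$ for the conditional laws of $V$.

### C.1 A code of fixed composition

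The next lemma is a standard form of the coding theorem. We include the short proof.

**Lemma C.1** (Fixed-composition code). *There is $c_0>0$ such that the following holds for every large power of two $k$. With $r=\lfloor Rk\rfloor$, there are a sequence $(t_i)_{i\in\mathbb Z_k}$, words $(u_i(w))_{i\in\mathbb Z_k}$ for $w\in\{0,1\}^r$, and a decoder, such that for every $w$:*

*(a) the pairs $(u_i(w),t_i)$ have empirical law $P$;*

*(b) given independent $V_i\sim P(\cdot\mid u_i(w),t_i)$, the decoder returns $w$ with probability at least $1-e^{-c_0k}$.*

*Proof.* Take $k$ so large that $kP$ is integer-valued, and fix $(t_i)$ whose empirical law is the law of $T$. Let $\mathcal C$ be the set of words satisfying (a). Under the product law $\prod_iP(u_i\mid t_i)$, all words of $\mathcal C$ are equally likely. Moreover, $\mathcal C$ is the most likely conditional type class, so it has probability at least $(k+1)^{-|\mathcal U||\mathcal T|}$.

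Draw $2^{r+1}$ independent uniform words from $\mathcal C$, and fix $R'$ with $R<R'<I(U;V\mid T)$. Decode to the unique word, if there is one, whose score

$$\sum_i\log\frac{P(V_i\mid u_i,t_i)}{P(V_i\mid t_i)}$$

exceeds $kR'$. The score of the transmitted word is a sum of independent bounded variables with total mean $kI(U;V\mid T)$. By Hoeffding's inequality it exceeds $kR'$ except with exponentially small probability.

For fixed outputs, $2^{\text{score}}$ has mean one under the product law. By Markov's inequality, each other word exceeds the threshold with probability at most $(k+1)^{|\mathcal U||\mathcal T|}2^{-kR'}$. A union bound shows that some codebook has exponentially small average error. Keep its better half. □

### C.2 Priority for particles that decode incorrectly

**Proposition C.2** (Reliable symmetric transmission). *For all large $b$ there is a symmetric protocol on $\{0,1\}^b$ with failure probability at most $2^{-b}$ and length $(1+o(1))b/R$.*

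*Proof.* Let $k$ be the power of two with $b^{3/4}\le k<2b^{3/4}$, and take the code of Lemma C.1. Pad the message with zeros and cut it into $J=\lceil b/r\rceil=O(b^{1/4})$ packets $w_1,\dots,w_J$ of $r$ bits. Note that $r\le k/2$.

*The protocol.* A particle is either *ordinary* or *flagged*. It starts ordinary, and its status will be a function of its history. Frame $f$, for $f=1,\dots,J$, has three stages.

1. **Seed.** For $\log k$ steps every gate accepts. The signs recorded by a particle give it a fresh uniform shift $\theta\in\mathbb Z_k$.

2. **Transmission.** There are $k$ steps, indexed by $i\in\mathbb Z_k$. The gate depends on the status of the pair.
   - If both are ordinary, each presents its own symbol $(u_{i+\theta}(w_f),t_{i+\theta})$. The acceptance probability is $g$ evaluated at the two symbols.
   - If exactly one is flagged, the gate equals the next undelivered bit of that particle's packet $w_f$, or zero if none remains.
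   - If both are flagged, the gate accepts and no bit is delivered.

   An ordinary particle sets $V_{i+\theta}=*$ if step $i$ was rejected. Otherwise it reads its partner's shift $\theta'$ and sets $V_{i+\theta}=t_{i+\theta'}$. It then applies the decoder of Lemma C.1.

3. **Alarm.** There is one step. The gate accepts exactly when at least one member of the pair is ordinary and has decoded its packet incorrectly. An ordinary particle whose gate accepts at this step becomes flagged for good.

After frame $J$ comes a *repair* stage of $k$ steps. It follows the transmission rules, with two changes. A flagged particle is sent the packet of the frame at whose end it was flagged, and pairs of ordinary particles always reject.

Every gate rule is a symmetric function of the two messages and the two histories. The length is $J(\log k+k+1)+k=(1+o(1))b/R$.

*When decoding succeeds.* A particle that is still ordinary after frame $f$ has decoded $w_f$ correctly, since otherwise the alarm would have flagged it. Each of its other packets is sent while it is flagged.

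A flagged particle reads a rejection as the bit $0$ and an acceptance with an ordinary partner as the bit $1$. It ignores an acceptance with a flagged partner. Its history distinguishes these three cases. Since $r\le k/2$, the particle recovers its whole message unless, in some transmission or repair stage, more than $k/2$ of its partners are flagged.

*The flagged fraction.* Fix any population law $\pi$. Let $\varphi_f$ be the probability that a member of the population is flagged after frame $f$, with $\varphi_0=0$.

In frame $f$, a partner's shift is independent of its message and status. By Lemma C.1(a), the symbol presented by a partner, conditioned on being ordinary, has law exactly $P$. Partners at different steps are independent.

Condition on the message, shift, and earlier history of an ordinary particle, and on all $k$ of its transmission partners being ordinary. Its outputs then have the law in Lemma C.1(b). Hence the probability of being ordinary and decoding incorrectly is at most $e^{-c_0k}+k\varphi_{f-1}$.

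A new flag requires an error by the particle or by its alarm partner. Therefore

$$\varphi_f\le\varphi_{f-1}+2\big(e^{-c_0k}+k\varphi_{f-1}\big),\qquad\text{so}\qquad \varphi_J\le(2k+1)^Je^{-c_0k}.$$

Since $J\ln(2k+1)=o(k)$, we have $\varphi_J\le e^{-c_0k/2}$ for large $b$. For every $\pi$ and every message, the failure probability is then at most

$$(J+1)\,2^k\varphi_J^{k/2}\le(J+1)\,2^ke^{-c_0k^2/4}.$$

This is at most $2^{-b}$ for large $b$, because $k^2\ge b^{3/2}$. □

*Proof of Theorem B(i).* Choose an integer $b=d\log(1/\varepsilon)+O(1)$ such that $E$ has an $\varepsilon/3$-net of at most $2^b$ points and $D2^{-b}\le\varepsilon/3$. Proposition C.2 and Lemma B.1 give accuracy $\varepsilon$ with $(d/R+o(1))\log(1/\varepsilon)$ blocks. This holds for every $R<C_*$. Let $R$ increase to $C_*$ sufficiently slowly as $\varepsilon\downarrow0$. □

## D ENTROPY LOWER BOUNDS

### D.1 A context that hides many answers

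Translate $E$ so that it contains the closed ball $B(0,r_0)$. Fix a closed ball $B\subset E$ of radius $\varrho$, an amplitude $0<\delta\le r_0$, and integers $m\ge2$ and $n\ge1$. Set

$$\eta=\frac{\delta}{m\sqrt d},\qquad \Lambda=\eta\{1,\dots,m\}^d,\qquad M=m^d,\qquad k=\lceil8\ln M\rceil,\qquad N=nk.$$

Thus $\Lambda\subset B(0,\delta)$ has $M$ points.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}\le M^{-n}$ of $\{0,1\}^N$. Greedy selection (Gilbert, 1952) therefore gives binary words $(c_{il}(\mathbf y))_{i\le n,\,l\le k}$, one for each $\mathbf y\in\Lambda^n$, at pairwise distance at least $N/4$.

In the ball concentric with $B$ of radius $\varrho/2$, choose $2N$ points $x_{ilb}$, $b\in\{0,1\}$, at pairwise distance at least

$$r=c_d\,\varrho N^{-1/d},$$

where $c_d\in(0,1]$ depends only on $d$. Define the empirical contexts

$$\mu_{\mathbf y}=\frac1N\sum_{i,l}\delta_{x_{i,l,c_{il}(\mathbf y)}}.$$

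If $\mathbf y\ne\mathbf y'$, at least a quarter of the mass of $\mu_{\mathbf y}$ lies at distance at least $r$ from the support of $\mu_{\mathbf y'}$. The points $(\mu_{\mathbf y},x_{ilb})$ are therefore $r/4$-separated in $\mathsf X$. Put

$$G(p)=\sum_{\mathbf y,i,l,b}\Big(1-\frac8r\,\mathsf d\big(p,(\mu_{\mathbf y},x_{ilb})\big)\Big)_+\,y_i,\qquad p\in\mathsf X.$$

At most one term is nonzero at any $p$. Hence $|G|\le\delta$, and $G(\mu,z)=0$ for $z\notin B$. Also

$$G(\mu_{\mathbf y},x_{ilb})=y_i,\qquad |G(p)-G(p')|\le16\,\delta\min\{1,\mathsf d(p,p')/r\}. \tag{7}$$

Now randomize the input. Let $\mathbf Y$ be uniform on $\Lambda^n$, and let $(\mathsf i,\mathsf l)$ be an independent uniform pair of indices. Set

$$Z_0=x_{\mathsf i,\mathsf l,c_{\mathsf i\mathsf l}(\mathbf Y)},\qquad U=Y_{\mathsf i}.$$

Run any network (3) from $(\mu_{\mathbf Y},Z_0)$. Given $\mathbf Y$, the input $Z_0$ has law $\mu_{\mathbf Y}$, so each partner $Z_j'$ is a conditionally independent copy of $Z_j$. By (7),

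$$\Delta(K_L,\delta_G)\ge\mathbb E|U-Z_L|. \tag{8}$$

**Lemma D.1** (Three entropy estimates).

*(a) $I(\mathbf Y;Z_0,\dots,Z_j)\le2^{j+1}-1$.*

*(b) If $O$ is a random variable and $(\mathsf i,\mathsf l)$ is independent of $(\mathbf Y,O)$, then*

$$H(U\mid Z_0,O)\ge\log M-1-I(\mathbf Y;O)/n.$$

*(c) $H(U\mid Z_L)\le\kappa_d+\mathbb E|U-Z_L|/\eta$, where $\kappa_d=\log\sup_x\sum_{u\in\mathbb Z^d}2^{-|u-x|}<\infty$.*

*Proof.* (a) The state $Z_0$ is a function of $(\mathsf i,\mathsf l)$ and one bit, which gives the case $j=0$. The next state is a function of $Z_j$, $Z'_j$, an independent mark, and one gate bit. Mutual information with $\mathbf Y$ is subadditive over observations that are conditionally independent given $\mathbf Y$. Each block therefore at most doubles the bound and adds one.

(b) We have

$$H(U\mid\mathsf i,\mathsf l,O)=\frac1n\sum_iH(Y_i\mid O)\ge\frac1nH(\mathbf Y\mid O)=\log M-\frac{I(\mathbf Y;O)}n.$$

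Revealing $Z_0$ in addition to $(\mathsf i,\mathsf l)$ reveals at most one more bit.

(c) The weights $q(u\mid z)=2^{-\kappa_d-|u-z|/\eta}$ sum to at most one over $u\in\Lambda$. Gibbs' inequality gives $H(U\mid Z_L)\le\mathbb E[-\log q(U\mid Z_L)]$. □

**Proposition D.2** (One bit per block). *If $n\ge2^{L+1}$, every network with $L$ blocks satisfies $H(U\mid Z_L)\ge\log M-L-2$.*

*Proof.* Let $O$ list the $L$ partners and the $L$ marks. Given $\mathbf Y$, these are independent of each other and of $(\mathsf i,\mathsf l)$. By Lemma D.1(a),

$$I(\mathbf Y;O)\le\sum_{j<L}2^{j+1}\le n.$$

Lemma D.1(b) gives $H(U\mid Z_0,O)\ge\log M-2$. The jump maps do not read the context, so $Z_L$ is a function of $Z_0$, $O$, and the $L$ bits $A_1,\dots,A_L$. □

### D.2 The information carried by a shared gate

**Lemma D.3** (Marks and infinite alphabets do not increase the capacity). *Let $X=(U,T)$ and $X'=(U',T')$ be independent and identically distributed, with $U$ finite-valued and $T$ taking values in a standard Borel space. Let $\xi\sim\nu$ be independent of them, and let $\iota$ be a $\nu$-preserving Borel involution. Suppose $A\sim\operatorname{Bernoulli}(g(X,X',\xi))$, where $g(x,x',\xi)=g(x',x,\iota\xi)$. Set $V=(T',\xi)$ if $A=1$ and $V=*$ otherwise. Then $I(U;V\mid T)\le C_*$.*

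*Proof.* Enlarge $T$ to $\widetilde T=(T,\zeta,\theta)$, using independent $\zeta\sim\nu$ and $\theta\sim\operatorname{Unif}[0,1]$. Enlarge $T'$ in the same way. Realize the mark as $\xi=\zeta$ if $\theta<\theta'$ and as $\xi=\iota\zeta'$ if $\theta>\theta'$. Reject on the null event $\theta=\theta'$.

Exchanging the particles replaces $\xi$ by $\iota\xi$, so the gate rule is a symmetric function of the two enlarged variables. Let $\widetilde V$ equal $\widetilde T'$ on acceptance and $*$ on rejection. Then $H(U\mid\widetilde T)=H(U\mid T)$, and $(\widetilde T,\widetilde V)$ determines $(T,V)$. Hence $I(U;V\mid T)\le I(U;\widetilde V\mid\widetilde T)$.

Let $T_q$ be the cell of $\widetilde T$ in the $q$th of an increasing sequence of finite partitions that generate the Borel sets. Define $T_q'$ and $V_q$ accordingly. The conditional probability of acceptance given $(U,T_q,U',T'_q)$ is symmetric, so these variables form a pair experiment. Thus

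$$H(U\mid T_q)-H(U\mid T_q,V_q)\le C_*.$$

Since $U$ is finite-valued, martingale convergence lets us pass to the limit in both terms. □

**Proposition D.4** ($C_*$ bits per symmetric block). *There is $n_0(L,M)$ such that, if $n\ge n_0$, every exchange-symmetric network with $L$ blocks satisfies $H(U\mid Z_L)\ge\log M-C_*L-3$.*

*Proof.* Choose $\tau\in(0,1)$ so small that

$$\log\frac1{1-\tau}+\tau\log\frac M\tau\le\frac1L. \tag{9}$$

Put $H_0=2^{L+1}+\log M$, $t=\lceil H_0/\tau^2\rceil$, and $n_0=\lceil tH_0\rceil$. These numbers do not depend on the network.

*Step 1: condition on auxiliary trajectories.* Let $\Gamma=(U,Z_0,\dots,Z_L)$. Lemma D.1(a) gives $I(\mathbf Y;\Gamma)\le H_0$. Let $\Gamma',\Gamma_1,\Gamma_2,\dots$ come from further runs that are independent given $\mathbf Y$, each with its own indices. By the chain rule and data processing,

$$\sum_{q=0}^{t-1}I(\Gamma;\Gamma_{q+1}\mid\Gamma_1,\dots,\Gamma_q)=I(\Gamma;\Gamma_1,\dots,\Gamma_t)\le H_0.$$

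So for some $q<t$, the variable $O=(\Gamma_1,\dots,\Gamma_q)$ satisfies

$$I(\Gamma;\Gamma'\mid O)\le\tau^2. \tag{10}$$

Also $I(\mathbf Y;O)\le tH_0\le n$. Lemma D.1(b) gives

$$H(U\mid Z_0,O)\ge\log M-2. \tag{11}$$

*Step 2: compare a block with a pair experiment.* Fix $j$. Put $T=Z_{j-1}$ and $X=(U,T)$, and let $X'=(U',T')$ be the corresponding part of $\Gamma'$. Run block $j$ on $T$ with partner $T'$, a fresh mark $\xi$, and a fresh gate $A$, using the context determined by $\mathbf Y$. Define $V$ as in Lemma D.3.

The new state is a function of $(T,V)$. Jointly with $(U,O)$, it has the same law as $Z_j$. Writing $\mathbb P$ for the law of $(O,X,X',\xi,A)$, we obtain

$$H(U\mid Z_j,O)\ge H_{\mathbb P}(U\mid T,V,O). \tag{12}$$

By (2), $\mathbb P$ is invariant under $(X,X',\xi)\mapsto(X',X,\iota\xi)$. So $\mathbb P(A=1\mid O,X,X',\xi)$ has a version $g$ with the same invariance at every point: average any version with its image.

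Define a second law $\mathbb Q$ as follows. Draw $O$. Draw $X$ and $X'$ independently from their common conditional law given $O$. Then draw $\xi$, and accept with probability $g$. Lemma D.3 applies for each value of $O$, and $(U,T,O)$ has the same law under $\mathbb P$ and $\mathbb Q$. Hence

$$H_{\mathbb Q}(U\mid T,V,O)\ge H(U\mid Z_{j-1},O)-C_*. \tag{13}$$

The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ equals $I(X;X'\mid O)$, which is at most $\tau^2$ by (10). By Pinsker's inequality their total variation distance is at most $\tau$.

Set $w(u)=(1-\tau)\mathbb P(U=u\mid T,V,O)+\tau/M$, using a version defined everywhere. Then $0\le-\log w\le\log(M/\tau)$. Gibbs' inequality and (9) give

$$H_{\mathbb Q}(U\mid T,V,O)\le\mathbb E_{\mathbb Q}[-\log w(U)]\le\mathbb E_{\mathbb P}[-\log w(U)]+\tau\log\frac M\tau\le H_{\mathbb P}(U\mid T,V,O)+\frac1L.$$

Together with (12) and (13), this yields

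$$H(U\mid Z_j,O)\ge H(U\mid Z_{j-1},O)-C_*-1/L.$$

Sum over $j$, and use (11) and $H(U\mid Z_L)\ge H(U\mid Z_L,O)$. □

### D.3 From entropy to approximation error

*Proof of Theorems A(ii) and B(ii).* Put $\gamma=1$ for general networks and $\gamma=C_*$ for symmetric ones. Let $m$ be the least integer with $d\log m\ge\gamma L+4+\kappa_d$, so that $m=O(2^{\gamma L/d})$. Take $n=2^{L+1}$ in the first case and $n=n_0(L,M)$ in the second.

Proposition D.2 or D.4 gives $H(U\mid Z_L)\ge\kappa_d+1$. By Lemma D.1(c) and (8),

$$\Delta(K_L,\delta_G)\ge\eta\ge c'_d\,\delta\,2^{-\gamma L/d}, \tag{14}$$

where $c_d'>0$ depends only on $d$. Take $\delta=r_0$. □

The proof of (14) uses only the values of the target at the points $(\mu_{\mathbf y},x_{ilb})$. So (14) holds for every map that agrees with $G$ on $\mathcal P(E)\times B$.

*Proof of Theorem C.* Along a diameter of $B(0,r_0)$, place pairwise disjoint closed balls $B_L$ and $B'_L$ of radius $r_0/(4L^2)$, for $L\ge1$. This is possible because their diameters sum to less than $2r_0$.

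(i) For each $L$, build the hard target with $\gamma=1$ on $B_L$ and the one with $\gamma=C_*$ on $B_L'$, both with amplitude $r_0/L$. Let $G$ be the sum of all these targets. At most one term is nonzero at any point and the amplitudes tend to zero, so the series converges uniformly. Thus $G$ is continuous with values in $B(0,r_0)$. Both bounds follow from (14).

(ii) Build only the targets $G_L$ with $\gamma=1$ on $B_L$. Here $N=O(L2^L)$, so their separation parameters satisfy

$$cL^{-3}2^{-L/d}\le r_L\le D.$$

Use the amplitudes $\delta_L=r_0(r_L/D)^\alpha$. By (7),

$$|G_L(p)-G_L(p')|\le16r_0\big(\mathsf d(p,p')/D\big)^\alpha.$$

For $G=\sum_LG_L$, at most two terms contribute to $G(p)-G(p')$. Hence $G$ is $\alpha$-Hölder, with values in $B(0,r_0)$. By (14), the error at depth $L$ is at least

$$c'_d\,\delta_L2^{-L/d}\ge cL^{-3}2^{-(1+\alpha)L/d}.\qquad\square$$

## E BOUNDS ON THE CAPACITY

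The next two propositions prove Theorem B(iii).

**Proposition E.1** (An explicit pair experiment). *$C_*>2/5$.*

*Proof.* Let $T,U\in\{0,1\}$ be independent, with $\mathbb P(T=1)=\mathbb P(U=0)=0.6$. Use the symmetric gate

$$A=\begin{cases}\max\{U,U'\},&T=T'=1,\\ U,&T=1,\ T'=0,\\ U',&T=0,\ T'=1,\\ (1-U)(1-U'),&T=T'=0.\end{cases}$$

Write $H_2$ for the binary entropy, so that $H_2(0.36)>0.9426$ and $H_2(0.6)>0.9709$.

If $T=1$, a rejection implies $U=0$, so hiding $T'$ on rejection loses nothing. Therefore

$$I(U;V\mid T=1)=I(U;A\mid T',T=1)=0.6\big[H_2(0.36)-0.6H_2(0.6)\big]+0.4H_2(0.6)>0.604.$$

If $T=0$, the outcome $V=0$ has probability $0.4\cdot0.36=0.144$ and implies $U=0$. Mutual information is the mean relative entropy of the posterior with respect to the prior. This outcome alone gives

$$I(U;V\mid T=0)\ge0.144\log(5/3)>0.106.$$

Hence $C_*>0.6\cdot0.604+0.4\cdot0.106>0.404$. □

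**Proposition E.2** (A shared gate cannot be split without loss). *$C_*<1/2$.*

*Proof.* In a pair experiment, define

$$f_1=\frac{\mathbb P(A=1\mid X,T')}{\mathbb P(A=1\mid T,T')},\qquad f_0=\frac{\mathbb P(A=0\mid X)}{\mathbb P(A=0\mid T)},$$

with a ratio set to one when its denominator vanishes. Define $f_1'$ and $f_0'$ by exchanging the particles, and put $F_a=f_af_a'$.

We have $\mathbb E[f_1\mid T,T']=\mathbb E[f_0\mid T]=1$. Since $U$ and $U'$ are independent given $(T,T')$, it follows that $\mathbb EF_0=\mathbb EF_1=1$. Also $I(U;V\mid T)=\mathbb E\log f_A=\mathbb E\log f'_A$. With $\overline F=\max\{F_0,F_1\}$ and $\underline F=\min\{F_0,F_1\}$, this gives $2I(U;V\mid T)\le\mathbb E\log\overline F$. Therefore

$$\big(1-2I(U;V\mid T)\big)\ln2\ \ge\ -\mathbb E\ln\frac{\overline F}2\ =\ \mathbb E\Big[\frac{\overline F}2-1-\ln\frac{\overline F}2\Big]+\frac12\mathbb E\underline F.$$

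Both terms on the right are nonnegative, so $C_*\le1/2$.

Suppose $I(U;V\mid T)\to1/2$ along a sequence of experiments. Then

$$\overline F\to2\quad\text{and}\quad\underline F\to0\quad\text{in probability.} \tag{15}$$

As $\mathbb E\overline F\le2$, the first convergence also holds in $L^1$. So the variables $F_0$, and hence the variables $f_0=\mathbb E[F_0\mid X]$, are uniformly integrable.

Pass to a subsequence along which $f_0$ converges in law. The variables $f_0$ and $f_0'$ are independent and identically distributed. By (15), the product of two independent copies of the limit lies in $\{0,2\}$. The limit is therefore supported on $\{0,\sqrt2\}$, and

$$\mathbb E\big|f_0-\sqrt2\,\mathbf 1_{\{f_0>1\}}\big|\to0.$$

Because $\mathbb E[f_0\mid T]=1$, we conclude that $\mathbb P(f_0>1\mid T)\to1/\sqrt2$ in probability.

Given $(T,T')$, draw independent copies $U_1,U_2$ of $U$ and $U_1',U_2'$ of $U'$. Let $F_a^{ij}$ be the value of $F_a$ at $(U_i,T,U_j',T')$. Each of these four tuples has the law of $(X,X')$.

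With probability bounded away from zero, $f_0$ and $f_0'$ are near $\sqrt2$ at the first copies and near $0$ at the second copies. On this event $F_0^{11}$ is near $2$ and the other three $F_0^{ij}$ are near $0$. By (15), outside an event of vanishing probability, $F_1^{11}$ is then near $0$ and the other three $F_1^{ij}$ are near $2$. But the product form of $F_1$ gives $F_1^{11}F_1^{22}=F_1^{12}F_1^{21}$, a contradiction. □
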